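\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\out}{\mathrm{out}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Deviator Detection in Beeping Networks]{Deviator Detection in Beeping Networks:\\ The Exact Jamming Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a beeping network, a node either beeps or listens, and a listener learns only whether some neighbour has beeped. Berwanger and Ramanujam proposed these networks as an example for deviator detection: when a single node departs from an agreed deterministic protocol, its identity should become common knowledge among the others. They noted that the network must be two-connected.

We show that the task is unsolvable on every network with at least three nodes, and we determine how far the deviator must be restrained to make it solvable. Suppose that the network is known and that the protocol may stay silent while nobody deviates. Then all deviators whose beeps have lower density at most~$\rho$ can be detected if, and only if, the network is two-connected and $\rho<1/\max\{2,k\}$, where $k$ is the size of the largest class of twin nodes. The lower bound holds for all deterministic protocols, and finite-state protocols match it.
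\end{abstract}

\maketitle

\section{Introduction}

A heckler in a dark hall is easy to notice and hard to name. While he shouts, the people around him cannot hear what anybody else has to report. Their only chance is that he must sometimes pause for breath. How much shouting does it take to remain anonymous?

The question matters wherever cooperation rests on the threat of punishment, since a coalition that is to act against a culprit must agree on who he is. Berwanger and Ramanujam~\cite{BR} formalised this requirement as \emph{deviator detection}: the players follow a strategy profile whose outcome meets a target condition, and after any unilateral deviation, the remaining players attain common knowledge of its author. Their guiding example is the beeping model of Cornejo and Kuhn~\cite{CK}, a repeated game on a graph in which a silent player learns whether at least one neighbour has beeped. They observe that the graph has to be two-connected, but do not determine which graphs admit a solution.

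When players see the individual actions of their neighbours, two-connectivity is indeed the relevant condition, as shown by Renault and Tomala~\cite{RT,Tomala}. Laclau~\cite{Laclau} treats players who observe only their own payoffs, and Bouyer and Thomasset~\cite{BT} treat games with states; in both settings there is a separate channel for messages. Deviators have also been studied under public signals~\cite{Bouyer}, for randomised strategies~\cite{Alon}, and on channels with two senders and one receiver~\cite{Sangwan}. The particular difficulty of a beeping network is that all evidence must be relayed over a medium which the deviator can jam.

In this paper we show that the example, as posed, has no solution on any network with three or more nodes, whatever the target. A deviator who may beep at will can always hide. Our main result identifies the exact rate of beeping that he needs. Call two nodes twins if they have the same neighbours apart from each other, and let $k$ be the size of the largest class of twins. On a two-connected network, the critical rate is
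\[
\frac{1}{\max\{2,k\}}.
\]
Against every deterministic protocol, some deviator whose beeps have at most this lower density stays unidentified forever. For every smaller rate, there is a finite-state protocol under which all other nodes name the deviator in the same round. Thus the threshold is $1/2$ on every two-connected network without twins, regardless of its size, degrees and diameter, and it is $1/n$ on the complete network with $n$ nodes. Our protocols are silent until a deviation occurs, so they serve any target that permits the silent play; both targets mentioned in~\cite{BR} do. After a deviation, we place no limit on the beeps of the honest nodes.

The closest quantitative result is due to Gilbert, Guerraoui, and Newport~\cite{GGN}. They show that in a single-hop radio network, a jammer with an unknown budget buys two rounds of delay per transmission, and asymptotically no more. We borrow two ideas from them: silence cannot be forged, and two executions can be kept indistinguishable by paying for each round in only one of them. Alistarh et al.~\cite{Alistarh} also build on unforgeable silence to obtain multi-hop broadcast, optimal up to constant factors, for geometrically placed devices. We need the exact constant on arbitrary graphs, with a jammer who is one of the relays, and with a simultaneous decision at the end. The obstacle is that distant nodes disagree about whether a transmission was jammed, and settling each such disagreement takes time. Our protocol lets the pauses of the deviator drive local counters, allows these counters to drift apart by a bounded amount, and aligns them only at the end.

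Two further results show what the threshold depends on. If the deviator is restrained by the upper density of his beeps, the threshold is unchanged for finite-state protocols, but it rises to~$1$ on every two-connected network when memory is unbounded. If listeners can tell one beep from several, then unrestrained deviators can be detected on some networks, and we characterise these for protocols with a silent outcome. The proofs are self-contained and do not use the general synthesis procedure of~\cite{BR}.

\section{Games}

\paragraph{Networks.}
A \emph{network} is a finite simple undirected graph~$G$ on a set~$I$ of $n\ge3$ nodes. We write $N(v)$ for the set of neighbours of~$v$, we set $N[v]=N(v)\cup\{v\}$, and $\dist$ denotes distance in~$G$. The network is \emph{two-connected} if $G-x$ is connected for every node~$x$. In that case, for $x\ne y$, every component of $G-\{x,y\}$ contains a neighbour of~$x$ and a neighbour of~$y$.

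A component of $G-\{x,y\}$ is \emph{blind} if each of its nodes is adjacent to both of $x,y$ or to neither. The nodes $x$ and $y$ are \emph{twins} if all components of $G-\{x,y\}$ are blind. This means that exchanging $x$ and $y$ is an automorphism, so being equal or twins is an equivalence relation. We set
\[
\kappa(G)=\max\{2,k\},\qquad\text{where $k$ is the size of the largest twin class.}
\]

\paragraph{Plays and strategies.}
The nodes are the players, and each knows the network and its own place in it. In every round $1,2,\dots$, each node either beeps or stays silent. It observes its own action and, if it is silent, whether at least one neighbour beeps. A \emph{play} is an infinite sequence of action profiles, and a \emph{history} is a finite prefix of a play. In the \emph{silent play} nobody ever beeps. A \emph{target} is a set of plays.

A \emph{strategy}~$s^v$ maps the observation sequences of~$v$ to actions; in particular, strategies are deterministic. It is \emph{finite-state} if a finite automaton computes it. A profile $s=(s^v)_{v\in I}$ determines a unique play, its \emph{outcome} $\out(s)$.

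A \emph{deviation by~$d$} from~$s$ is a play other than $\out(s)$ that follows $s^v$ for every $v\neq d$. The nodes other than~$d$ are \emph{honest}. The \emph{date} of the deviation is the first round in which it differs from $\out(s)$. We write $b(T)$ for the number of beeps of~$d$ in the first $T$ rounds. The \emph{lower rate} and the \emph{upper rate} of the deviation are the limit inferior and the limit superior of $b(T)/T$.

\section{Deviator detection}

Fix a profile~$s$. A history is \emph{admissible} if it is a prefix of $\out(s)$ or of a deviation. Let $D^d$ be the set of admissible histories that do not follow~$s^d$. For admissible histories, write $h\sim^v h'$ if they give~$v$ the same observations. Node~$v$ \emph{knows} $D^d$ at~$h$ if every $h'\sim^v h$ lies in~$D^d$. The event $D^d$ is \emph{common knowledge} among the honest nodes at~$h$ if it contains every history reachable from~$h$ along the relations~$\sim^v$ with $v\ne d$.

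A deviation by~$d$ is \emph{detected} if $D^d$ is common knowledge among the honest nodes at one of its prefixes. It is \emph{concealed} if some honest node does not know $D^d$ at any of its prefixes. A concealed deviation is not detected. A \emph{deviator-detection strategy} for a target~$W$ is a profile with outcome in~$W$ under which every deviation is detected.

By evaluating knowledge over admissible histories, we follow the exposure game of \cite[Section~3.1]{BR}, in which the protocol is known and at most one player is corrupted. Our positive results refer to this reading. The negative ones remain true if the players consider all histories possible.

\subsection{Detection by announcement}

An \emph{announcement rule} tells each node, as a function of its observations, whether to announce a name at the end of a round, and which one. Announcements are outputs and are not heard by others. The rule is \emph{sound} for~$s$ if nobody announces on $\out(s)$ and if, on a deviation by~$d$, whenever an honest node announces, all honest nodes announce~$d$ in that same round. The following is an instance of the standard link between simultaneous action and common knowledge~\cite{FHMV}, used also in~\cite{BR}.

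\begin{lemma}\label{lem:announce}
Under a sound rule, every deviation on which an honest node announces is detected.
\end{lemma}

\begin{proof}
Let $E\subseteq D^d$ consist of the histories at the end of which all nodes other than~$d$ announce~$d$. Suppose that $h\in E$ and $h'\sim^v h$ with $v\neq d$. In $h'$, node~$v$ follows its strategy and announces~$d$. By soundness, $h'$ is not a prefix of $\out(s)$, its deviator is~$d$, and $h'\in E$. Hence $E$ is closed under the relations~$\sim^v$ with $v\ne d$.
\end{proof}

\subsection{General lower bounds}

We first show how a deviator can hide. No assumption is made on the outcome of the profile.

\begin{theorem}\label{thm:lower}
Let $s$ be any strategy profile on a network~$G$.
\begin{enumerate}[\rm(a)]
\item If $G$ is not two-connected, there is a concealed deviation in which the deviator beeps at most once.
\item If $G$ is connected, there are a concealed deviation and a constant~$c$ such that $b(T)\le T/\kappa(G)+c$ for infinitely many~$T$. If $s$ is finite-state, the deviation can be chosen ultimately periodic.
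\end{enumerate}
\end{theorem}

\begin{proof}
(a) There are distinct nodes $x,d,v$ such that $d$ and $v$ lie in different components of $G-x$. Let $d$ reverse its prescribed action in round~$1$ and stay silent afterwards. Compare this deviation with the play in which $x$ takes the same sequence of actions as in the deviation, while all other nodes follow~$s$. By induction on the rounds, the nodes in the component of~$v$ make the same observations in both plays. The prefixes of the second play are admissible and lie outside~$D^d$, so $v$ never knows~$D^d$.

(b) Choose $c\ge1$ such that every node that is ever silent on $\out(s)$ is silent in one of its first $c$ rounds. We construct a set~$X$ of $\kappa(G)$ nodes and, for each $x\in X$, a play~$\pi_x$ in which all nodes other than~$x$ follow~$s$, with the following properties.
\begin{enumerate}[(1)]
\item Node $x$ beeps in the first $c$ rounds of $\pi_x$.
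\item In each later round, there is at most one $x\in X$ that beeps in $\pi_x$.
\item For distinct $x,y\in X$, some node other than $x$ and $y$ makes the same observations in $\pi_x$ and~$\pi_y$.
\end{enumerate}

If $\kappa(G)=2$, we adapt the argument of~\cite{GGN}. Take a node~$v$ with two neighbours $x,y$, put $X=\{x,y\}$, and build both plays round by round. After round~$c$, node~$x$ beeps in~$\pi_x$ exactly if no node of $N(v)\setminus\{x\}$ beeps in~$\pi_x$ and some node of $N(v)\setminus\{y\}$ beeps in~$\pi_y$. The rule for~$y$ in $\pi_y$ is symmetric. The two conditions exclude each other, which gives~(2). In every round, $v$ has a beeping neighbour in both plays or in neither, which gives~(3).

If $\kappa(G)\ge3$, let $X$ be a largest twin class. Consider an auxiliary run~$R$ in which all nodes follow~$s$, but where, in the first $c$ rounds, every silent node with a neighbour in~$X$ is made to hear a beep. After round~$c$, let $x$ beep in~$\pi_x$ exactly if it is the only member of~$X$ that beeps in~$R$. This gives~(2). For~(3), we show by induction that every node $v\ne x$ observes in~$\pi_x$ what it observes in~$R$. Assume this up to the current round, so that all nodes other than~$x$ act as in~$R$, and let $v\ne x$ be silent. In the first $c$ rounds, if $v$ has a neighbour in~$X$, then it is adjacent to~$x$ and hears a beep in both runs; otherwise all its neighbours act as in~$R$. In a later round, the action profiles differ only if $x$ and one of its twins~$y$ both beep in~$R$. Then $v\ne y$, and if $v$ is adjacent to~$x$, it hears~$y$ in both runs.

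By (2), the numbers of beeps of $x$ in the first $T$ rounds of $\pi_x$, summed over $x\in X$, are at most $T+c\,|X|$. Hence some $x$ satisfies the stated bound for infinitely many~$T$. The play $\pi_x$ differs from $\out(s)$. If $x$ is ever silent on $\out(s)$, this follows from~(1); otherwise it holds because the bound forces $x$ to be silent at some point of~$\pi_x$. So $\pi_x$ is a deviation by~$x$. It is concealed by~(3), since the prefixes of $\pi_y$ are admissible and lie outside~$D^x$.

If $s$ is finite-state, then after round~$c$ the joint construction of these plays is a deterministic process with finitely many states, so it is ultimately periodic.
\end{proof}

\begin{corollary}\label{cor:none}
No beeping network with at least three nodes admits a deviator-detection strategy, for any target.
\end{corollary}

\section{Deviators of bounded rate}\label{sec:main}

Our main result says that Theorem~\ref{thm:lower} describes the only obstacles, provided that the target permits silence.

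\begin{theorem}\label{thm:main}
Let $G$ be a network, let $W$ be a target that contains the silent play, and let $0\le\rho\le1$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item Some profile with outcome in $W$ detects all deviations of lower rate at most~$\rho$.
\item Some finite-state profile with outcome in $W$ detects all deviations of lower rate at most~$\rho$.
\item Some finite-state profile with outcome in $W$ detects all deviations of upper rate at most~$\rho$.
\item $G$ is two-connected and $\rho<1/\kappa(G)$.
\end{enumerate}
\end{theorem}

We derive it from a bound on the delay that a given number of beeps can cause.

\begin{theorem}\label{thm:protocol}
For every two-connected network $G$ and every integer $L\ge4n^2$, one can construct a finite-state profile with silent outcome and a sound announcement rule with the following property. If a deviation has date~$t$ and no honest node has announced by round $T\ge t$, then
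\[
T-t\;\le\;\Bigl(1+\frac nL\Bigr)\,\kappa(G)\,b(T)+O(n^6L),
\]
where the implied constant is absolute.
\end{theorem}

By Theorem~\ref{thm:lower}, no factor smaller than $\kappa(G)$ is possible in front of $b(T)$, even if we only ask that each honest node learn the deviator privately.

The protocol proceeds as follows. First, each node finds out whether it is adjacent to the deviator. With this information, all nodes can register his pauses, and they use the pauses to pace the transmission of bits between neighbours. These bits reveal the twin class of the deviator. Finally, the nodes synchronise and call the members of this class in turn.

Time is divided into consecutive \emph{slots}, numbered from~$0$. Each consists of a \emph{body} of $L$ rounds followed by a \emph{tail} of $n$ rounds. Nodes are silent unless stated otherwise. Throughout the construction we fix a deviation by~$d$, with date~$t$ in slot~$q_0$. An honest node is \emph{near} if it is adjacent to~$d$, and \emph{far} otherwise.

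\subsection{Near and far nodes}\label{ssec:near}

A node~$v$ stays silent until it first hears a beep, say in round~$\tau_v$ and in slot~$q_v$, and it beeps in round $\tau_v+1$. This is a beep wave in the sense of~\cite{GH}. The outcome of the profile is therefore silent, and $t$ is the round of the first beep of~$d$. By induction on the distance, whatever $d$ does later,
\begin{equation}\label{eq:wave}
\tau_v=t-1+\dist(d,v)\qquad\text{for all honest }v.
\end{equation}
In particular, the wave ends by slot $q_0+1$, we have $q_v\in\{q_0,q_0+1\}$, and $q_v=q_0$ for near nodes.

Each node~$v$ keeps a set of \emph{suspects}, initially $I\setminus\{v\}$. It assigns to each $x\ne v$ the label
\[
\lambda_v(x)=\bigl(\tau_v-\dist(x,v)\bigr)\bmod 3 .
\]
In the body of a slot, we reserve a group of four rounds, named $0,1,2,\bot$, for each ordered pair $(x,w)$ of distinct nodes. In the slots $q_w+2,\dots,q_w+n+4$, node~$w$ beeps once in each group $(x,w)$: in round $\lambda_w(x)$ if it suspects~$x$ at the start of the slot, and in round~$\bot$ otherwise. In the slots $q_v+3,\dots,q_v+n+3$, node~$v$ applies two rules to each group $(x,w)$.
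\begin{itemize}
\item If $v$ suspects $x$, is adjacent to $w$, and hears silence in round $\lambda_v(x)$, then it drops~$x$ from its suspects.
\item If $w\notin N[v]$ and $v$ hears a beep in the group, or if there are two rounds of the group in which $v$ beeps or hears a beep, then $v$ becomes \emph{marked}.
\end{itemize}

\begin{lemma}\label{lem:near}
At the end of slot $q_v+n+3$, an honest node~$v$ is near if, and only if, it is marked or all its suspects are its neighbours.
\end{lemma}

\begin{proof}
The rules are applied only in the slots $q_0+3,\dots,q_0+n+4$. In these slots, every honest node~$w$ beeps once in each group $(x,w)$ and at no other time. By~\eqref{eq:wave}, all honest nodes give~$d$ the same label. Inductively, none of them ever drops~$d$, because the beep of an honest neighbour cannot be erased. A far node hears only honest nodes, so it is never marked, and it keeps the non-neighbour~$d$ as a suspect.

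Now let $v$ be near and unmarked. Consider the $n$ slots $q_0+4,\dots,q_0+n+3$, in which all honest nodes apply the rules. If $d$ beeps there in a group $(x,w)$ with $w$ honest, it does so in the same round as~$w$, for otherwise $v$ would become marked. So in such a group, \emph{every} honest neighbour of~$w$ hears a beep in exactly the round chosen by~$w$.

Let $x\notin N[v]$, and let $S$ be the component of~$v$ in $G-\{d,x\}$. The function $f(u)=\dist(d,u)-\dist(x,u)$ is negative at~$v$ and non-negative at a neighbour of~$x$ in~$S$. Hence it changes along some edge $uw$ of~$S$, and the change is $1$ or~$2$ in absolute value. By~\eqref{eq:wave}, $\lambda_u(x)\ne\lambda_w(x)$, so $u$ has dropped~$x$ after the first of the $n$ slots. Once a node of~$S$ has dropped~$x$, it beeps in round~$\bot$, and its neighbours in~$S$ have dropped~$x$ one slot later. As $|S|<n$, node~$v$ drops~$x$ in time.
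\end{proof}

Thus every honest node learns whether it is near, however much the deviator beeps.

\subsection{Quiet slots}\label{ssec:quiet}

From now on, the tails carry a signal from the near nodes to the far ones. A near node \emph{signals} by beeping in the first round of the tail. A far node that hears its first beep of a tail repeats it in the next round, unless the tail is over. Far nodes do not hear~$d$. Hence, if no near node signals, no far node hears a beep in the tail. If all near nodes signal, every far node hears one, as we see by following a shortest path from~$d$.

A node \emph{transmits} in a slot if it beeps throughout the body. The slot is \emph{jammed} if $d$ beeps throughout the body. A slot is \emph{quiet} for a near node if that node hears silence in some round of the body; exactly in this case, it signals. A slot is quiet for a far node if that node hears silence in some round of the body and hears a beep in the tail. These definitions give the following properties.
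\begin{enumerate}[(Q1)]
\item If an honest node $u$ transmits, the slot is quiet for no honest node in~$N[u]$.
\item If no honest node transmits, the slot is quiet for all honest nodes if it is not jammed, and for none if it is jammed.
\item If the slot is quiet for no near node, it is quiet for no honest node.
\end{enumerate}

A near node~$v$ enters this mode in slot $q_v+n+6$, and a far node in slot $q_v+n+5$. A far node may thus be one slot early, but it receives no signal in that slot. In the protocol below, a node does nothing before its first quiet slot. We may therefore regard all honest nodes as starting in slot $q_0+n+6$, when the procedure of Section~\ref{ssec:near} has ended everywhere.

\subsection{Sending a bit}

The nodes carry out a fixed list of $m$ \emph{steps}, specified later. In each step some nodes are \emph{speakers}, each with a bit, and some other nodes are \emph{listeners}. A node determines its role and its bit from what it has learnt in earlier steps. Some steps are designated as \emph{aligning}. Put $\Delta=2m+2$ and $c_j=(6j-3)\Delta$.

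Every node has a counter, initially~$0$. A slot is \emph{due} for a node if the slot number has the same parity as its counter. After a quiet slot that is due, the node \emph{ticks}: it increases its counter by one. A quiet slot that is not due is an \emph{echo} for the node. The rules for step~$j$ are as follows.
\begin{itemize}
\item While its counter lies in $[c_j-2\Delta,c_j+2\Delta]$, a speaker transmits in exactly those slots that are not due, with one exception. If its bit is~$1$, then on reaching the value~$c_j$ it \emph{holds}: it transmits in exactly the due slots until it registers an echo, and then resumes the former behaviour.
\item A listener reads~$1$ if it registers an echo while its counter lies in $[c_j-\Delta,c_j+\Delta]$, and it reads~$0$ otherwise. In an aligning step, it also sets its counter to~$c_j$ upon such an echo.
\end{itemize}
The point of these rules is that the honest nodes always leave one parity of slots unused. To stop them, the deviator has to jam all slots of that parity.

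In the analysis, only the counters of honest nodes are considered. The network is \emph{ready} for step~$j$ if nobody holds, all counters have the same parity, any two differ by at most $2(j-1)$, and the largest equals $c_j-3\Delta$. Initially it is ready for step~$1$. Step~$j$ \emph{ends}, and step $j+1$ begins, when the largest counter reaches $c_j+3\Delta=c_{j+1}-3\Delta$.

\begin{lemma}\label{lem:step}
Suppose that the network is ready when step~$j$ begins, and that its honest speakers, if any, have equal counters and the same bit. If the step is aligning, suppose also that this bit is~$1$ and that every honest listener is adjacent to an honest speaker. Then every initial part of the step with $J$ jammed slots has at most $2J+O(\Delta)$ slots. If the step ends, then
\begin{enumerate}[\rm(a)]
\item the network is ready for step $j+1$;
\item every honest listener adjacent to an honest speaker has read that speaker's bit;
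\item if the step is aligning, all its honest speakers and listeners have equal counters.
\end{enumerate}
\end{lemma}

\begin{proof}
As long as all counters lie strictly between $c_j-4\Delta$ and $c_j+4\Delta$, only the rules of step~$j$ apply. This is so at the beginning, and the description below shows that the smallest counter never decreases, so it remains so throughout the step.

Consider first a slot at the start of which nobody holds, and the counters have equal parity and differ by less than~$\Delta$. If the slot is due, no honest node transmits. By~(Q2), all of them tick unless the slot is jammed, in which case none does. If the slot is not due, nobody ticks. Moreover, let $v$ be a listener adjacent to an honest speaker~$u$. If the counter of~$v$ is within $\Delta$ of~$c_j$, then that of~$u$ is within $2\Delta$ of~$c_j$, so $u$ transmits and, by~(Q1), $v$ registers no echo. Thus such slots preserve all differences between counters, and they do not cause~$v$ to read~$1$. This proves (a)--(c) if there is no honest speaker or if the bit is~$0$.

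If the bit is~$1$, all honest speakers reach~$c_j$ and start to hold at the same time. At that time, all counters are within $2(j-1)$ of~$c_j$ and have its parity, say~$p$. During the hold, a slot of parity~$p$ is quiet neither for the speakers nor for their honest neighbours. Another node may tick in such a slot, but only once, since afterwards these slots are no longer due for it. In a slot of the opposite parity, no honest node transmits. If it is jammed, nothing changes. The first one that is not jammed is quiet for all honest nodes. Those that ticked during the hold now tick again, and all others register an echo. So the speakers end their hold together, and the listeners adjacent to them read~$1$. In an aligning step, these listeners adopt the counter value~$c_j$ of the speakers.

Over the whole hold, each counter has thus grown by $0$ or~$2$, or has been set to that of the speakers. The counters again have equal parity, and they differ by at most $2j<\Delta$. The rest of the step consists of slots of the first kind. This proves (a)--(c).

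For the length, call a slot \emph{free} if it is due and lies outside the hold, or if it lies within the hold and has parity opposite to~$p$. Every free slot that is not jammed makes all honest nodes tick or ends the hold. The smallest counter stays between $c_j-4\Delta$ and $c_j+3\Delta$, so there are at most $7\Delta+1$ such slots. They divide the step into $O(\Delta)$ intervals, in each of which every second slot is free and jammed. The bound follows.
\end{proof}

\subsection{Finding the twin class}\label{ssec:class}

For a node~$v$ and nodes $x,y\ne v$, write $x\approx_v y$ if $x=y$ or if the component of~$v$ in $G-\{x,y\}$ is blind.

\begin{lemma}\label{lem:graph}
Let $G$ be two-connected.
\begin{enumerate}[\rm(a)]
\item If $G-\{x,y\}$ is disconnected, then $z\approx_x y$ holds only for $z=y$.
\item If $x,y,z$ are distinct and $x\approx_v y\approx_v z$, then they are pairwise twins.
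\end{enumerate}
Consequently, $\approx_v$ is an equivalence relation, and each of its classes either lies within a twin class or consists of two nodes that are not twins.
\end{lemma}

\begin{proof}
(a) Suppose that $z\approx_x y$ with $z\ne y$. Take a component~$S$ of $G-\{x,y\}$ that does not contain~$z$. As $S$ contains a neighbour of~$x$, it lies in the component of~$x$ in $G-\{y,z\}$, which is blind. But $S$ also contains a neighbour of~$y$, and this node is not adjacent to~$z$, a contradiction.

(b) Let $u$ be the last node outside $\{x,y,z\}$ on a shortest path from~$v$ to this set. It lies in the component of~$v$ both in $G-\{x,y\}$ and in $G-\{y,z\}$. Since both components are blind and $u$ is adjacent to one of $x,y,z$, it is adjacent to all three. Hence $x$ lies in the component of~$v$ in $G-\{y,z\}$, which means that $z\approx_x y$. By~(a), $G-\{x,y\}$ is connected. Its only component is blind, so $x$ and $y$ are twins. By symmetry, so are $z$ and~$y$.

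The last assertion follows from (b), since twins other than~$v$ are always related by~$\approx_v$.
\end{proof}

We write $[d]_v$ for the class of~$d$ under~$\approx_v$. A \emph{verdict} on a pair $\{x,y\}$ is one of its two members, encoded as a bit. We will ensure that the verdicts of honest nodes name~$d$ whenever $d\in\{x,y\}$; on other pairs they may be arbitrary. A node adjacent to exactly one of $x,y$ obtains such a verdict on its own: it names the adjacent one if it is near, and the other one if it is far.

To \emph{spread} a verdict from a node~$r$ through a component~$S$ of $G-\{x,y\}$, we take a spanning tree of~$S$ rooted at~$r$ and use one step for each edge, from the root downwards. The parent speaks its verdict, and the child listens and adopts what it reads. Each step has at most one honest speaker, so Lemma~\ref{lem:step} applies. If $d\in\{x,y\}$, then all of~$S$ is honest and receives the verdict of~$r$.

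\paragraph{First series of steps.}
For every pair $\{x,y\}$ and every component of $G-\{x,y\}$ that is not blind, we spread the verdict of a fixed node in it that is adjacent to exactly one of $x,y$.

Call $z\ne v$ a \emph{candidate} for an honest node~$v$ if all verdicts of~$v$ on pairs containing~$z$ name~$z$. The deviator is a candidate. Any other candidate~$z$ satisfies $z\approx_v d$, as otherwise $v$ would have the verdict~$d$ on $\{d,z\}$. So after the first series, $v$ obtains $[d]_v$ as the class of any of its candidates.

\paragraph{Second series of steps.}
For every pair $\{x,y\}$ of non-twins and every blind component~$S$ of $G-\{x,y\}$, fix a node $r\in S$ adjacent to both $x$ and~$y$. We use one step with listener~$r$. In it, $x$ speaks the verdict~$y$ if it has found $[d]_x=\{y\}$, and $y$ speaks the verdict~$x$ if it has found $[d]_y=\{x\}$. Otherwise they are not speakers. We then spread the verdict read by~$r$ through~$S$.

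An honest~$x$ speaks only if $d=y$, and conversely, so there is at most one honest speaker. Suppose now that $d\in\{x,y\}$, say $d=y$. Since $x,y$ are not twins and $S$ is blind, $G-\{x,y\}$ is disconnected. By Lemma~\ref{lem:graph}(a), $[d]_x=\{y\}$. Hence $x$ speaks, and all of~$S$ receives the verdict~$d$.

After the second series, every honest node~$v$ knows the twin class~$K$ of~$d$. If $[d]_v$ lies within a twin class, that class is~$K$. Otherwise $[d]_v$ is a pair of non-twins for which $v$ lies in a blind component, and its verdict on this pair is~$d$.

\subsection{Announcing the deviator}

The list of steps closes with $n-2$ aligning steps. Suppose that $K\ne I$. Let $r$ be the first node outside~$K$ in a fixed order, and let $\ell(v)\le n-2$ be the distance from~$r$ to~$v$ in the connected graph $G-d$. Every honest node~$v$ can compute $\ell(v)$. If $|K|=1$, it knows~$d$. Otherwise $\ell(v)=\dist(r,v)$, because a shortest path through~$d$ can be rerouted through a twin of~$d$.

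In the $i$-th aligning step, the nodes with $\ell(v)<i$ speak the bit~$1$ and the nodes with $\ell(v)=i$ listen. Every honest listener is adjacent to an honest speaker. The first of these steps has the single honest speaker~$r$, and Lemma~\ref{lem:step}(c) shows inductively that the honest speakers of each later one have equal counters. So in the end all counters are equal.

If $K=I$, the two series of Section~\ref{ssec:class} are empty, and we let nobody speak or listen in the aligning steps. Then no honest node transmits, and the counters stay equal by~(Q2).

In either case, if the last step ends, all honest nodes reach the counter value $6m\Delta$ in the same slot. From the next slot on, they assign the slots cyclically to the members of~$K$, and each member transmits in its own slots. When a slot assigned to~$x$ is quiet for a node, that node announces~$x$ at the end of the slot and stays silent from then on.

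\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
If a slot is assigned to an honest twin~$x$ of~$d$, then all near nodes lie in~$N[x]$. By (Q1) and~(Q3), no honest node announces. If it is assigned to~$d$, no honest node transmits. By~(Q2), all honest nodes announce~$d$ if the slot is not jammed, and none announces if it is. On the silent play nobody announces. So the rule is sound.

Each pair of nodes accounts for at most $n-2$ steps, and hence $m\le n^3$. Suppose that no honest node has announced by round~$T$. Among the slots completed by then, let $J_1$ be the number of jammed slots within the $m$ steps, and $J_2$ the number of jammed slots after them. Then $L(J_1+J_2)\le b(T)$. By Lemma~\ref{lem:step}, the number of slots that meet the rounds $t,\dots,T$ is at most
\[
(n+6)+\bigl(2J_1+O(m\Delta)\bigr)+|K|\,(J_2+1)+1\;\le\;\kappa(G)\,\frac{b(T)}{L}+O(n^6).
\]
Multiplying by the slot length $L+n$ gives the stated bound.

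A node needs to store the time modulo $6(L+n)$, its position in the protocol, its labels, suspects, mark and verdicts, and a counter bounded by $6m\Delta$. On observations that an honest node cannot receive, it may stay silent. So the profile is finite-state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i) and~(iii). Both (i) and (iii) imply~(iv) by Theorem~\ref{thm:lower}, since the lower and upper rates of an ultimately periodic deviation coincide. Given~(iv), choose $L\ge4n^2$ with $(1+n/L)\,\kappa(G)\,\rho<1$ and take the profile of Theorem~\ref{thm:protocol}. A deviation on which no honest node ever announces has lower rate at least $1/\bigl((1+n/L)\,\kappa(G)\bigr)>\rho$. All other deviations are detected, by Lemma~\ref{lem:announce}.
\end{proof}

\section{More memory or finer observations}

For the lower rate, Theorem~\ref{thm:main} shows that unbounded memory is of no help. For the upper rate, it removes the threshold.

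\begin{theorem}\label{thm:memory}
On every two-connected network, there is a profile with silent outcome that detects all deviations of upper rate less than~$1$. No finite-state profile does so.
\end{theorem}

\begin{proof}
Run the protocol of Section~\ref{sec:main} with slots of growing length: the body of slot~$q$ has at least $4n^2$ rounds and is at least $q$ times as long as all earlier slots together. Soundness and the bound on the number of slots are unaffected. So, if no honest node ever announces, infinitely many slots are jammed. At the end of the body of a jammed slot~$q$, we have $b(T)/T\ge q/(q+1)$, and hence the upper rate is~$1$. The second assertion follows from Theorem~\ref{thm:lower}(b).
\end{proof}

Finally, suppose that listeners have \emph{collision detection}: a silent node observes whether none, one, or at least two of its neighbours beep. Then the original problem, with no restraint on the deviator, becomes solvable on many networks, including all three-connected ones without twins. The condition below is essentially the one that Laclau~\cite{Laclau} found for players who observe their payoffs and exchange free messages. Here it suffices without any channel for messages.

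\begin{theorem}\label{thm:collision}
With collision detection, a network admits a deviator-detection strategy with silent outcome if, and only if, it is two-connected and no pair of nodes has a blind component. In that case, a finite-state profile detects every deviation within $O(n^3)$ rounds of its date.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:lower}(a) applies unchanged, so two-connectivity is necessary. Let $S$ be a blind component of $G-\{x,y\}$, and let $s$ have a silent outcome. Define deviations $\pi_x$ by~$x$ and $\pi_y$ by~$y$ together. Each deviator beeps in round~$1$, and in every later round takes the action that it takes as an honest node in the other play. In each round, the number of beeping nodes among $x,y$ is then the same in both plays. By induction, the nodes of~$S$ make the same observations in both, so $\pi_x$ is concealed.

For the converse, take $L=4n^2$ and run the procedure of Section~\ref{ssec:near}, ignoring the difference between one beep and several. The near nodes signal once, in the tail of slot $q_0+n+6$, and the far nodes relay the signal as in Section~\ref{ssec:quiet}. All honest nodes thus start the following schedule together, at the beginning of the next slot.

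For every pair $\{x,y\}$, taken in a fixed order $(x,y)$, the nodes adjacent to exactly one of $x,y$ form their verdicts as in Section~\ref{ssec:class}. Each component of $G-\{x,y\}$ has a spanning tree rooted at such a node. We go down the tree and use one round for every node~$v$ that has no verdict yet. In this round, $y$ beeps, the parent~$u$ of~$v$ beeps if its verdict is~$x$, and all other nodes are silent. If $v$ is adjacent to neither of $x,y$, it adopts the verdict~$x$ when it hears at least one beep. If it is adjacent to both, it adopts~$x$ when it hears at least two. In the remaining cases it adopts~$y$.

If $d=x$, then $y$ and, inductively, $u$ both beep, so $v$ adopts~$x$. If $d=y$, then inductively no honest node beeps. So $v$ hears nothing in the first case and at most one beep in the second, and it adopts~$y$. Every honest node~$v$ therefore ends with the verdict~$d$ on all pairs $\{d,z\}$ with $z\ne v$, and $d$ is its only candidate. All honest nodes announce their candidate at the end of the schedule, and Lemma~\ref{lem:announce} applies. The schedule takes at most $n^3$ rounds, and it starts at most $(n+7)(4n^2+n)$ rounds after the date of the deviation. The memory used is bounded.
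\end{proof}

\section{Conclusion}

In a beeping network, the possibility of naming a deviator depends on his energy. Two-connectivity never suffices against an unrestrained deviator. For targets that permit silence, it is exactly the right condition against one of sufficiently low rate, and the critical rate depends on the network only through its largest twin class. Since the lower bound defeats even private knowledge, while the protocol achieves a simultaneous announcement, common knowledge has the same threshold as private knowledge.

We have not determined the threshold for targets that exclude the silent play. Theorem~\ref{thm:lower} still applies there, but the prescribed beeps may mask a deviation, so that the wave of Section~\ref{ssec:near} no longer starts at all neighbours of the deviator. It also remains open how small the additive term in Theorem~\ref{thm:protocol} can be made, and what the threshold is when several nodes deviate together.

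\end{document}
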